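# The Price of Adaptation for Pure Exploration under Constrained Regret Is $\Theta(\sqrt K)$

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed-budget Best Arm Identification (BAI) with $K$ arms, not knowing the instance costs a factor $\Theta(\log K)$ in the error exponent. We show that this price becomes polynomial in the model of Nouli, Sentenac and Schiffer (2026), which adds to the horizon $T$ a hard budget $B$ on realized regret against a baseline. When $T/B$ is large, every policy loses a factor $\Omega(\sqrt K)$, on some instance, to an oracle that is told a single number. Conversely, one policy is always within $O(\sqrt K)$ of an oracle that knows all the means up to their order. Against the first oracle, the price at every horizon is $\Theta(\min\{\sqrt K,\log(KT/B)\})$. The algorithm SHPRR of Nouli et al. loses a factor $\Omega(T/B)$, however it rations the budget. Once each arm has its own account, however, their square-root rationing attains the price $\sqrt K$, and uniform rationing does not.

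## 1 Introduction

Fixed-budget BAI has a well-understood price of adaptation. An algorithm that knows nothing about the arms comes within a factor $O(\log K)$ of the error exponent of an algorithm that knows their means up to order (Audibert, Bubeck and Munos 2010). The logarithm cannot be removed (Carpentier and Locatelli 2016). A single method, such as Sequential Halving (SH), is therefore nearly optimal on every instance.

Live experiments must also limit their losses. Nouli, Sentenac and Schiffer (2026) require that the cumulative shortfall against a known baseline never exceed a budget $B$. They propose Sequential Halving with Proportional Regret Rationing (SHPRR), which gives a phase with $n$ arms a share of $B$ proportional to $n^\alpha$. They prove an upper bound on the error and leave the intrinsic complexity open, because good arms replenish the budget and obstruct the usual lower-bound arguments.

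We show that no policy in this model is within a polylogarithmic factor in $K$ of the best exponent on all instances and horizons. Two features of regret are responsible. i) *Cancellation:* the fluctuations of arms near the baseline offset each other, so $K$ such arms can be explored for the cost of $\sqrt K$. ii) *Unknown scale:* what counts as near depends on the best arm. A policy that has seen only losses does not know at which scale that arm is hidden, and must fund every scale.

We make three contributions. First, we prove a lower bound of order $\min\{\sqrt K,\log(KT/B)\}$ on the price of adaptation, and show that it is tight against a tuned elimination policy. Second, we prove a lower bound that holds on every instance despite replenishment, and give an algorithm that matches it within $O(\sqrt K)$. Third, we determine the price of every rationing rule for this algorithm, and show that the price of SHPRR itself is unbounded already with four arms.

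## 2 Related Work

*Price of Adaptation:* Carpentier and Locatelli (2016) obtain their $\log K$ bound by reflecting one arm of a reference instance. We use the same device. Degenne (2023) studies the ratio between an oracle's exponent and an algorithm's, and shows that it equals $K$ for the different task of testing whether all means exceed a threshold. Goldberger (2026) uses geometrically spaced means, as we do, to prove a ratio above $1+(\log K)/8$ for BAI against the static oracle. These lower bounds for BAI are all logarithmic in $K$.

*Elimination Methods:* We build on Successive Elimination (Even-Dar, Mannor and Mansour 2006) and SH (Karnin, Koren and Somekh 2013). Zhao et al. (2023) front-load the pulls of SH to control simple regret. The logarithmic half of Theorem 5.2 adapts the restart scheme of Balagopalan et al. (2026).

*BAI with Costs and Risk of Ruin:* Li and Cheung (2024, 2026) treat nonnegative resources, with minimax bounds that match up to a factor $\log K$. Yang, Tan and Jin (2024) minimize expected regret at fixed confidence. In survival bandits, Riou, Honda and Sugiyama (2022) bound the probability of ruin through alternatives in which every arm loses, and they split the budget among the arms. We borrow both ideas. Funding exploration with a safe arm is familiar from conservative bandits (Wu et al. 2016), where that arm is known. The closest work is Nouli et al. (2026), from which we take the model, the rationing rules, and the idea of tracking the average quality of the surviving arms.

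## 3 Problem Setting

### Bandit Model

There are $K\ge2$ Bernoulli arms with means $\mu_i\in[1/4,3/4]$, and the baseline is $\mu_0=1/2$. We call $a_i=\mu_i-\mu_0$ the *drift* of arm $i$. An instance is a vector $a$ with $a_1>a_2\ge\dots\ge a_K$ and $a_1\ge0$, presented to the policy in an unknown order. We write $\Delta_i=a_1-a_i$ and $z^+=\max(z,0)$.

**Constraints.** A possibly randomized policy pulls arms $k_1,k_2,\dots$, observes rewards $r_1,r_2,\dots$, stops at time $\tau$ and recommends an arm $\phi$. For every reward sequence it must satisfy
$$\tau\le T,\qquad \mathcal R_n:=\sum_{t\le n}(\mu_0-r_t)\le B\quad\text{for all }n\le\tau .$$
We fix $\rho=T/B\ge1$ and let $B$ grow, so a policy specifies one rule for each $B$. Constants hidden in $O,\Omega,\Theta$ do not depend on $K$, $\rho$ or $a$.

**Objective.** Let $p_B(\pi,a)$ be the largest error probability of policy $\pi$ over the orderings of $a$. Define
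$$E(\pi,a)=\liminf_{B\to\infty}\frac1B\log\frac1{p_B(\pi,a)},\qquad E^\star(a)=\sup_\pi E(\pi,a).$$
Thus $E^\star$ is the exponent of an oracle that knows the means up to their order. The *price* of $\pi$ against a benchmark $F$ is
$$\mathrm{Price}_F(\pi)=\sup_a\frac{F(a)}{E(\pi,a)} .$$
All proofs are in the Supplementary Material.

## 4 Structural Properties of Regret Budgets

**What a tuned policy achieves.** Define
$$H_1=\sum_{i\ge2}\frac1{\Delta_i^2},\qquad H_R=\sum_{i\ge2}\frac{(-a_i)^+}{\Delta_i^2}+\sqrt{H_1},\qquad \Gamma=\min\Big\{\frac{\rho}{H_1},\frac1{H_R}\Big\}.$$
The first term of $H_R$ accounts for the expected regret of exploration, and the second for its fluctuation.

**Proposition 4.1.** *For each $\gamma>0$ there is a policy with exponent at least $\gamma/20$ on every instance with $\Gamma\ge\gamma$. In particular $E^\star\ge\Gamma/20$, so $\mathrm{Price}_\Gamma\le20\,\mathrm{Price}_{E^\star}$.*

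For example, if the best arm has drift $\Delta$ and the others sit at the baseline, then $H_R<\sqrt K/\Delta$. For large $\rho$ this gives an exponent of order $\Delta/\sqrt K$, whereas the guarantee of Nouli et al. is at most of order $\Delta/K$.

**What no adaptive policy achieves.** The policy above needs to know $\Gamma$. Our main lower bound measures the cost of not knowing it.

**Theorem 4.1.** *Every policy satisfies*
$$\mathrm{Price}_\Gamma(\pi)=\Omega\big(\min\{\sqrt K,\ \log(K\rho)\}\big),$$
*and hence the same bound holds for $\mathrm{Price}_{E^\star}(\pi)$.*

**What pooling misses.** SHPRR samples in round robin from a common budget. A few poor arms can therefore end a phase before the others have been compared.

**Proposition 4.2.** *For $K\ge4$, $\rho\ge4$ and every $\alpha$, we have $\mathrm{Price}_\Gamma(\mathrm{SHPRR})=\Omega(\rho)$. This holds with cumulative or phase-wise estimates.*

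**A lower bound for every instance.** The benchmark $\Gamma$ ignores replenishment, which the stronger oracle can exploit. We measure the available replenishment by
$$A(h)=\sum_{i:\,a_i>h}a_i .$$

**Proposition 4.3.** *Suppose that $\Delta_k\le h\sqrt k$ and $A(h)\le h\sqrt k$ for some $k\ge2$ and $h>0$. Then, for all $B$, $T$ and $\pi$,*
$$p_B(\pi,a)\ge\tfrac14\exp(-3700\,hB).$$

So an exponent much larger than $h$ requires either gaps that grow like $h\sqrt k$, or a large supply of profitable arms. The next algorithm exploits whichever is present.

## 5 SHPA Algorithm

Sequential Halving with Private Accounts (SHPA) uses two subroutines. Let $\ell=\lceil\log_2K\rceil$. We index phases by the number $m=2^{\ell-1},\dots,2,1$ of arms they keep, and fix weights $w_m>0$ that sum to one.

- $\mathrm{Run}(i,x,y)$ pulls arm $i$ until the regret of this run reaches the *account* $x$, or its number of pulls reaches the *cap* $y$.
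- $\mathrm{Halve}(W)$ starts with all arms active. In phase $m$ it executes $\mathrm{Run}\big(i,\frac{w_mW}{2m},\frac{w_mT}{8m}\big)$ for each active arm $i$. It then keeps the $m$ arms with the largest empirical means in that phase.

**Algorithm 1 (SHPA).**

1. Set $j\leftarrow\mathrm{Halve}(B/4)$.
2. Execute $\mathrm{Run}(j,B/4,T/4)$. If its regret is $R$, set $Z\leftarrow(-R)^+$.
3. Return $\mathrm{Halve}(B/4+Z)$.

Line 1 looks for a profitable arm, Line 2 collects its profit, and Line 3 reconsiders all arms with the enlarged budget.

Each call to Halve makes fewer than $4K$ runs, and each run overshoots its limits by at most one. The regret thus stays below $3B/4+8K+1$, and the number of pulls below $3T/4+8K+1$. SHPA is therefore feasible for $B\ge36K$. For smaller $B$ it returns an arbitrary arm.

The price of SHPA depends on the weights only through
$$s(w)=\max_m\frac{\sqrt m}{w_m}.$$

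**Theorem 5.1.** *For every $\rho\ge1$, $\mathrm{Price}_{E^\star}(\mathrm{SHPA})=O(s(w))$. If $\rho\ge4K^{3/2}$, then $\mathrm{Price}_\Gamma(\mathrm{SHPA})\ge s(w)/18$, so both prices are $\Theta(s(w))$.*

We have $s(w)\ge\sum_m\sqrt m$, with equality only for $w_m\propto\sqrt m$, and this sum is at most $4\sqrt K$. Combining with Theorem 4.1 gives our main conclusion.

**Corollary 5.1.** *For every $\rho\ge1$, $\inf_\pi\mathrm{Price}_{E^\star}(\pi)=O(\sqrt K)$. For $\rho\ge4^{\sqrt K}$,*
$$\inf_\pi\mathrm{Price}_{E^\star}(\pi)=\Theta(\sqrt K).$$

For the proportional rules $w_m\propto m^\alpha$ with $\alpha$ fixed, Theorem 5.1 gives the following orders when $\rho\ge4K^{3/2}$.

| Rationing | Price of SHPA |
|---|---|
| $\alpha=0$ | $\sqrt K\log K$ |
| $0<\alpha\le1/2$ | $\sqrt K$ |
| $1/2<\alpha\le1$ | $K^\alpha$ |

The unique minimizer of $s$ is $\alpha=1/2$. This is also the default that Nouli et al. recommend from their experiments with SHPRR.

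Against $\Gamma$, Theorem 4.1 is tight at every horizon.

**Theorem 5.2.** *For every $\rho\ge1$,*
$$\inf_\pi\mathrm{Price}_\Gamma(\pi)=\Theta\big(\min\{\sqrt K,\ \log(K\rho)\}\big).$$

At $\rho=1$ the regret constraint never binds, and we recover the classical $\log K$.

## 6 Conclusion

A budget on realized regret raises the price of adaptation in BAI from $\log K$ to $\sqrt K$. The unbounded loss of SHPRR can be reduced to this factor, and no further, by private accounts, reinvested profit and square-root rationing.

Our results concern error exponents, and we have not optimized constants or prefactors. The full $\sqrt K$ lower bound uses exponentially small gaps and an exponentially large $T/B$. Theorem 5.2 shows that such a horizon is necessary against $\Gamma$. Against $E^\star$ at intermediate horizons, we only locate the price between the bounds of Theorem 4.1 and Corollary 5.1.

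# Supplementary Material

## A Proof of the Main Theorems

We first state three helper lemmas, which are proved in Section C.

A *stage* is a phase of Halve, the run in Line 2, or one call to the elimination routine of Section B.1. Give each stage its own reward stream for each arm, and let $\hat a_{i,n}$ be the empirical drift of the first $n$ rewards of arm $i$ in that stage. The stage is *$L$-regular* if
$$\sum_in_i(\hat a_{i,n_i}-a_i)^2<L\qquad\text{for all integers }0\le n_1,\dots,n_K\le T.$$

**Lemma A.1.** *A stage fails to be $L$-regular with probability at most $(3T+3)^Ke^{-L}$.*

The number of stages never depends on $B$. A policy that is correct whenever its stages are regular, at given levels $L\ge\gamma B$, therefore has exponent at least $\gamma$.

**Lemma A.2.** *Let $\mathbb P$ be the law of the history under an instance. Let $\mathbb Q$ be its law when the $t$-th reward is Bernoulli with a drift $b_t$ determined by the past and by $k_t$. For a stopping time $\sigma\le\tau$, put $D=6\,\mathbb E_{\mathbb Q}\sum_{t\le\sigma}(b_t-a_{k_t})^2$. Every event $\mathcal E$ determined at time $\sigma$ satisfies*
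$$\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le D+\log2 .$$
*In particular, $\mathbb Q(\mathcal E)\ge1/2$ implies $\mathbb P(\mathcal E)\ge e^{-2D}/4$. If each arm $i$ has constant drift $-c_i$ under $\mathbb Q$, its pull count $N_i$ at time $\sigma$ satisfies*
$$\sum_ic_i\,\mathbb E_{\mathbb Q}N_i\le B.\tag{1}$$

The law $\mathbb Q$ need not have an arm above the baseline, because the constraints hold for every reward sequence.

Now consider a run of arm $i$ with account at least $x$ and cap at least $y$. Let $N_i$ be its length, $\hat a_i$ its empirical drift, and $I_i=N_i(\hat a_i-a_i)^2$. Either $N_i\ge y$, or $-N_i\hat a_i\ge x$. In the second case we call the run *ruined*. In an $L$-regular stage, $\sum_iI_i<L$.

**Lemma A.3.** *Let $a_i\ge0$.*

*(a) If the run of $i$ is ruined, then $I_i\ge x(a_i-\hat a_i)\ge xa_i$.*

*(b) If $\delta=a_i-a_j>0$ and two such runs give $\hat a_j\ge\hat a_i$, then $I_i+I_j\ge\min\{y\delta^2/4,\ x\max(\delta/2,a_i)\}$.*

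If phase $m$ drops arm 1, it keeps an arm of index at least $m+1$. By (b), an $L$-regular phase $m$ therefore does not drop arm 1 when
$$\min\big\{y\Delta_{m+1}^2/4,\ \ x\max(\Delta_{m+1}/2,\,a_1)\big\}\ge L.\tag{2}$$

Finally, $(-a_i)^+\le\Delta_i$ and the Cauchy–Schwarz inequality give
$$H_R\le2\sqrt{KH_1}.\tag{3}$$

### A.1 Proof of Theorem 4.1

Given $c_1,\dots,c_K\in(0,1/4]$, let $\mathbb Q$ give arm $i$ drift $-c_i$. Let $a^{(i)}$ be the instance obtained by changing the drift of arm $i$ to $+c_i$. Its best arm is $i$, and its gaps are $c_i+c_l$ for $l\ne i$.

At least $K-1$ arms satisfy $\mathbb Q(\phi=i)\le1/2$. For each of them, Lemma A.2 gives
$$p_B(\pi,a^{(i)})\ge\tfrac14\exp\big(-48\,c_i^2\,\mathbb E_{\mathbb Q}N_i\big).\tag{4}$$
We make two choices of $(c_i)$. The arm selected below may depend on $B$, but some arm is selected for arbitrarily large $B$, which suffices to bound the lower limit.

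**Geometric drifts.** Let $M$ be an integer with $1\le M\le\sqrt K$ and $4^M\le\rho$. Split the arms into $M$ groups of size at most $2K/M$, and set $c_i=2^{-j-1}$ in group $j=1,\dots,M$.

On $a^{(i)}$ we have $H_1\le K/c_i^2$. Since $2^u/(1+2^u)^2\le2^{-|u|}$,
$$H_R\le\frac{2K}{Mc_i}\sum_{u\in\mathbb Z}2^{-|u|}+\frac{\sqrt K}{c_i}\le\frac{7K}{Mc_i}.$$
Also $\rho c_i\ge2^{M-1}\ge M$, so $\rho/H_1\ge Mc_i/K$. Hence $\Gamma(a^{(i)})\ge Mc_i/(7K)$.

By (1), one of the arms satisfying (4) has $c_i\mathbb E_{\mathbb Q}N_i\le B/(K-1)\le2B/K$. For this arm,
$$p_B(\pi,a^{(i)})\ge\tfrac14e^{-96c_iB/K}\ge\tfrac14\exp\Big(-\frac{672\,\Gamma(a^{(i)})\,B}{M}\Big).$$
So $\mathrm{Price}_\Gamma(\pi)\ge M/672$.

**Linear drifts.** This is the construction of Carpentier and Locatelli. Take $c_i=\epsilon i$ with $\epsilon=1/(4K\rho)$. On $a^{(i)}$ we have $H_1\le\epsilon^{-2}\sum_{l>i}l^{-2}\le1/(\epsilon^2i)$. By (3),
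$$\Gamma(a^{(i)})\ge\min\big\{\rho\epsilon^2i,\ \tfrac\epsilon2\sqrt{i/K}\big\}=\rho\epsilon^2i.$$
Let $\Lambda=\sum_{l=2}^K1/l\ge\frac12\log K$. Since $\sum_iN_i\le T$, one of the arms satisfying (4) has $i\,\mathbb E_{\mathbb Q}N_i\le T/\Lambda$. Substituting in (4) gives $\mathrm{Price}_\Gamma(\pi)\ge\Lambda/48$.

For $\rho<4$ the second bound proves the theorem. Otherwise take $M=\lfloor\min\{\sqrt K,\log_4\rho\}\rfloor$ and use
$$\min\{\sqrt K,\log(K\rho)\}\le\log K+\min\{\sqrt K,\log\rho\}.\qquad\square$$

### A.2 Proof of Theorem 5.1

We use the following published result.

**Theorem** (Audibert, Bubeck and Munos 2010, Theorem 4). *Consider Bernoulli arms with means in $[p,1-p]$ and a unique best arm, and let $H_2=\max_{k\ge2}k/\Delta_k^2$. For any algorithm making $n$ pulls, some ordering of the arms has error probability at least*
$$\exp\Big(-\frac{(5+o(1))\,n}{p(1-p)H_2}\Big),$$
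*where the $o(1)$ term vanishes as $n\to\infty$ and does not depend on the algorithm.*

It extends to randomized policies by conditioning on the seed, which loses at most a factor $K!$ in the probability. With $p=1/4$ it gives $E^\star\le27\rho\Delta_k^2/k$ for all $k\ge2$.

**Upper bound.** Put $g=E^\star/4000$, which is finite, and positive by Proposition 4.1. The preceding bound and Proposition 4.3 show that, for every $k\ge2$,
$$\rho\Delta_k^2\ge kg,\tag{5}$$
$$\Delta_k>g\sqrt k\quad\text{or}\quad A(g)>g\sqrt k.\tag{6}$$

Let $\beta=B/(8s(w))\le B/8$ and $L=g\beta/2^{12}$. We show that SHPA is correct when all its stages are $L$-regular, which gives an exponent of at least $g/(2^{15}s(w))$.

Since $w_m\ge\sqrt m/s(w)$, phase $m$ of either call to Halve has account and cap at least
$$x_m=\beta/\sqrt m,\qquad y_m=\rho\beta/\sqrt m .$$
From now on, let $k\ge1$ be the largest index with $\Delta_k\le g\sqrt k$. The main step is the following proposition, proved in Section B.4.

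**Proposition A.1.** *If $k\ge2$, $a_1<g\sqrt k/2$ and all stages are $L$-regular, then $Z\ge gT/32$.*

We verify (2) for each phase $m$ of Line 3. Write $\Delta=\Delta_{m+1}$. By (5), $y_m\Delta^2/4\ge g\beta/2$. For the second term of (2) there are three cases.

- If $\Delta>g\sqrt{m+1}$, then $x_m\Delta/2\ge g\beta/2$.
- Otherwise $k\ge m+1\ge2$. If $a_1\ge g\sqrt k/2$, then $x_ma_1\ge g\beta/2$.
- In the remaining case Proposition A.1 applies, so the account is at least $x=w_mZ/(2m)\ge g\rho\beta/(8\sqrt m)$. Using $g\ge\Delta/\sqrt{m+1}$ and then (5),
$$\frac{x\Delta}2\ge\frac{\rho\beta\Delta^2}{16(m+1)}\ge\frac{g\beta}{16}.$$

All these quantities exceed $L$, so Line 3 returns arm 1.

**Lower bound.** Fix a phase $m$ and let $\epsilon=1/(4K)$. Give arm 1 drift $\epsilon$, the next $m$ arms drift $-\epsilon/(2m)$, and any remaining arms drift $-1/4$. Then
$$H_1\le\frac{m+1}{\epsilon^2},\qquad H_R\le\frac1{2\epsilon}+4K+\frac{\sqrt{m+1}}\epsilon\le\frac{3\sqrt m}\epsilon .$$
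As $\rho\epsilon\ge\sqrt K$, we get $\Gamma\ge\epsilon/(3\sqrt m)$.

Let $\mathbb Q$ change the drift of arm 1 to $-\epsilon$ in phase $m$ of Line 1 and, if $Z=0$, also in phase $m$ of Line 3. Every run lasts at least the smaller of its account and its cap, and both tend to infinity with $B$. By the strong law of large numbers, with $\mathbb Q$-probability tending to one, every run has empirical drift within $\epsilon/(8m)$ of its drift under $\mathbb Q$.

On this event the top $m+1$ arms reach phase $m$ of Line 1, where arm 1 is dropped. Line 2 then plays an arm with negative drift, so $Z=0$. Line 3 drops arm 1 in the same way, and SHPA errs.

Each altered run has account $x=w_mB/(8m)$. By Wald's identity its expected length under $\mathbb Q$ is at most $(x+1)/\epsilon$, so $D\le48\epsilon(x+1)$. Lemma A.2 bounds the exponent by $6\epsilon w_m/m$. The price is therefore at least $\sqrt m/(18w_m)$, and we maximize over $m$. $\square$

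### A.3 Proof of Theorem 5.2

Theorem 4.1 gives the lower bound. Theorem 5.1 and Proposition 4.1 give the bound $O(\sqrt K)$. It remains to attain $O(J)$, where $J=\lceil\log_2(K\rho)\rceil\ge\ell$.

Let $B'=B/(2J)$. For $j=1,\dots,J$, call the routine $\mathrm{SE}(2^{-j}B'/20,\,B')$ of Section B.1, and return the first answer obtained. If all calls abort, return $\mathrm{Halve}(B/4)$ with uniform weights. This policy is feasible for large $B$. We show that its exponent is at least $\Gamma/(80J)$.

Suppose $\Gamma\ge2^{-J}$. Since $\Gamma\le H_1^{-1/2}\le1/2$, some $j\le J$ has $\Gamma/2\le2^{-j}\le\Gamma$. The first $j$ calls have levels $L\ge\Gamma B/(80J)$. When they are regular, none returns a wrong arm, and call $j$ does not abort.

Suppose instead that $\Gamma<2^{-J}\le1/(K\rho)$. All calls have $L\ge\Gamma B/(40J)$, so only Halve remains to be checked. From $m/\Delta_{m+1}^2\le H_1\le\rho/\Gamma$ we obtain
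$$\Delta_{m+1}^2\ge m\Gamma/\rho\ge m^2\Gamma^2 .$$
Phase $m$ has $x=B/(8\ell m)$ and $y=\rho x$. Hence (2) holds with $L=\Gamma B/(32\ell)$. $\square$

## B Proof of the Propositions

### B.1 Proof of Proposition 4.1

The routine $\mathrm{SE}(L,B')$ is Successive Elimination. In round $n$ it pulls each active arm once, and deletes those whose empirical drift is at least $\sqrt{2L/n}$ below the largest. It returns the last remaining arm. It aborts if one more pull could take its regret above $B'$ or its pull count above $\rho B'$.

Suppose the stage is $L$-regular, with $L\ge1$. After round $n$, the absolute estimation errors of any two active arms sum to less than $\sqrt{2L/n}$. So arm 1 is never deleted, and the routine cannot return a wrong arm.

Moreover, arm $i\ge2$ is pulled at most $\lceil8L/\Delta_i^2\rceil\le9L/\Delta_i^2$ times, and arm 1 at most $9L/\Delta_2^2$ times. The total is at most $18LH_1$. At any moment, with pull counts $n_i$, Cauchy–Schwarz bounds the regret by
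$$-\sum_in_i\hat a_{i,n_i}\le\sum_{i\ge2}n_i(-a_i)^++\Big(L\sum_in_i\Big)^{1/2}\le9LH_R .$$

If $L\le\Gamma B'/20$, the two totals are at most $0.9\rho B'$ and $0.45B'$. The routine then does not abort, provided $B'\ge10$. Take $B'=B$ and $L=\gamma B/20$. $\square$

### B.2 Proof of Proposition 4.2

Let $\epsilon=1/\rho$ and $b=\lfloor K/4\rfloor\ge K/7$. Under $\mathbb Q$, give $b$ arms drift $-1/4$, and give the set $S$ of remaining arms drift $-\epsilon$. Let $\sigma$ be the end of the first phase of SHPRR.

Round-robin counts differ by at most one, so (1) gives $\mathbb E_{\mathbb Q}N_i\le4B/b+1\le28B/K+1$ for every arm. The phase drops $\lfloor K/2\rfloor\ge2b$ arms, at least $b$ of them from $S$. Hence some $i\in S$ is dropped with $\mathbb Q$-probability at least $1/7$.

Change the drift of this arm to $+\epsilon$. Lemma A.2 applies with $D\le24\epsilon^2(28B/K+1)$, and bounds the exponent by $4704\,\epsilon^2/K$.

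All gaps of this instance are at least $2\epsilon$. Thus $H_1\le K/(4\epsilon^2)$ and, by (3), $H_R\le K/\epsilon$. So $\Gamma\ge\epsilon/K$, and the price is at least $\rho/4704$. $\square$

### B.3 Proof of Proposition 4.3

Precede the policy by a uniformly random relabelling of the arms. This does not increase $p_B$. Arms with equal drifts now have equal expected pull counts and equal probabilities of being recommended.

We construct a law $\mathbb Q$ under which arm 1 has the same drift as another arm and $D\le6\cdot308\,hB$. Then $\mathbb Q(\phi\ne1)\ge1/2$, and Lemma A.2 concludes.

If $h>1/25$, give every arm drift $-1/4$. By (1), $\mathbb E_{\mathbb Q}\tau\le4B$, so $D\le6B$, which suffices. Assume now that $h\le1/25$. We assign each arm a level $j\ge1$, and give it drift $-c_j=-hj^2$ under $\mathbb Q$.

Let $P=\{1\}\cup\{i:a_i>h\}$. If $a_1>h$, the drifts in $P$ exceed $h$ and sum to at most $h\sqrt k$. Otherwise $P=\{1\}$ and $0\le a_1\le h$. In both cases,
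$$|P|\le\lfloor\sqrt k\rfloor\le k/2,\qquad\sum_{i\in P}a_i^2\le h^2k.$$

**Arms outside $P$.** Assign arm $i\notin P$ to the least $j\ge1$ with $hj^2\ge-a_i$. Then $\sqrt{c_j}\le1/2+\sqrt h$, so $c_j<1/2$ and the Bernoulli law exists. Also $0\le a_i+c_j\le2hj$, which gives
$$(a_i+c_j)^2/c_j\le4h.\tag{7}$$

Let $n_j$ be the number of these arms at level $j$. At least $k/2$ of the top $k$ arms lie outside $P$. Their drifts are at least $-h\sqrt k$, so their levels satisfy $j\le\lceil k^{1/4}\rceil$, and hence $j^2\le4\sqrt k$.

Call level $j$ *crowded* if $j^2\le4\sqrt k$ and $n_j\ge k/(8j^2)$. Since $\sum_jk/(8j^2)<k/4$, the crowded levels contain at least $k/4$ arms.

**Arms in $P$.** The numbers $\lceil4n_j/\sqrt k\rceil$ sum to at least $\sqrt k\ge|P|$ over the crowded levels. We can therefore distribute $P$ among these levels, placing a set $P_j$ of at most $\lceil4n_j/\sqrt k\rceil$ arms at level $j$.

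A crowded level has $n_j\ge k/(8j^2)\ge j^2/128$. Consequently,
$$\sum_{i\in P_j}\frac{(a_i+c_j)^2}{c_j}\le\frac{2hk}{j^2}+2hj^2\Big(\frac{4n_j}{\sqrt k}+1\Big)\le(16+32+256)\,hn_j .\tag{8}$$

Let $\bar N_j$ be the common expected pull count at level $j$. By (7), (8) and (1),
$$D\le6\cdot308\,h\sum_jn_jc_j\bar N_j\le6\cdot308\,hB .$$
Arm 1 lies in a crowded level, so it shares its drift with another arm. $\square$

### B.4 Proof of Proposition A.1

Since $\Delta_k\le g\sqrt k$, (6) gives $A(g)>g\sqrt k$ and (5) gives $\rho g\ge1$. In particular $y_m\ge x_m/g$. We first show that Line 1 returns an arm of drift at least $g/4$.

**Phases $m>k$.** These phases drop no arm of nonnegative drift. Indeed, some survivor has index $j\ge m$, so
$$a_j\le a_1-\Delta_m<-g\sqrt m/2.$$
If an arm $i$ with $a_i\ge0$ were dropped, Lemma A.3(b) would give $I_i+I_j\ge g\beta/16>L$.

For the later phases we distinguish two cases.

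**Case 1: every phase $m\le k$ keeps an arm with empirical drift at most $g/2$.** An arm with $a_i>g$ that is dropped in such a phase has $\hat a_i\le a_i/2$. By Lemma A.3(a),
$$I_i\ge\min\{y_ma_i^2/4,\ x_ma_i\}\ge x_ma_i/4 .$$
The drifts of such arms dropped in phase $m$ thus sum to at most $4L/x_m=g\sqrt m/2^{10}$. The phase indices are powers of two, so $\sum_{m\le k}\sqrt m\le4\sqrt k$. The total over all phases is therefore less than $A(g)$. Some arm with drift above $g$ is never dropped, and Line 1 returns it.

**Case 2: in some phase $m_0\le k$, all survivors have empirical drift above $g/2$.** Consider any phase $m$. A run with $N_i\ge y_m$ has $|\hat a_i^+-a_i^+|\le\sqrt{I_i/y_m}$. A ruined run has $|\hat a_i^+-a_i^+|=a_i^+\le I_i/x_m$. At most $2m$ arms are active, so
$$\sum_{i\text{ active}}|\hat a_i^+-a_i^+|\le\sqrt{\frac{2mL}{y_m}}+\frac L{x_m}\le m\eta_m,\qquad\eta_m:=\frac{g}{32\,m^{1/4}} .\tag{9}$$

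Let $\bar a_m$ be the average of $a_i^+$ over the survivors of phase $m$. By (9), $\bar a_{m_0}\ge g/2-\eta_{m_0}$. Each later phase keeps the empirically better half of exactly $2m$ arms, so (9) also gives
$$\bar a_m-\bar a_{2m}=\frac1{2m}\Big(\sum_{\text{kept}}a_i^+-\sum_{\text{dropped}}a_i^+\Big)\ge-\eta_m .$$
Since $\sum_m\eta_m\le g/\big(32(1-2^{-1/4})\big)<g/4$, we get $\bar a_1\ge g/4$. The returned arm has drift at least $g/4$.

**The run in Line 2.** Recall that $L\le gB/2^{15}$. Ruin would give $I_j\ge gB/16>L$, so $N_j\ge T/4$. An empirical drift below $g/8$ would then give $I_j\ge Tg^2/256\ge gB/256>L$. Hence $Z=N_j\hat a_j\ge gT/32$. $\square$

## C Proof of the Helper Lemmas

**Proof of Lemma A.1.** Let $X=n(\hat a_{i,n}-a_i)^2$. Hoeffding's inequality gives $\mathbb P(X>u)\le2e^{-2u}$, so $\mathbb Ee^X\le1+\int_0^\infty2e^{-u}\,du=3$. For fixed $(n_i)$, independence and Markov's inequality bound the failure probability by $3^Ke^{-L}$. A union bound over at most $(T+1)^K$ vectors finishes the proof. $\square$

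**Proof of Lemma A.2.** Write $\mathrm{kl}$ for the Bernoulli relative entropy. For $p\in[1/4,3/4]$,
$$\mathrm{kl}(q,p)\le\frac{(q-p)^2}{p(1-p)}\le6(q-p)^2 .$$
By the chain rule, the relative entropy of $\mathbb Q$ with respect to $\mathbb P$, on the history up to the bounded time $\sigma$, is at most $D$. As in Kaufmann, Cappé and Garivier (2016), it follows that
$$D\ge\mathrm{kl}\big(\mathbb Q(\mathcal E),\mathbb P(\mathcal E)\big)\ge\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}-\log2 .$$
For (1), optional stopping gives $\sum_ic_i\mathbb E_{\mathbb Q}N_i=\mathbb E_{\mathbb Q}\mathcal R_\sigma\le B$. $\square$

**Proof of Lemma A.3.** For (a), ruin gives $\hat a_i<0$ and $N_i(a_i-\hat a_i)\ge-N_i\hat a_i\ge x$. Multiply by $a_i-\hat a_i$.

For (b), suppose first that $\hat a_i\le a_i-\delta/2$. Either $N_i\ge y$ and $I_i\ge y\delta^2/4$, or (a) gives $I_i\ge x\max(\delta/2,a_i)$.

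Otherwise $\hat a_j>a_i-\delta/2=a_j+\delta/2$. If $N_j\ge y$, then $I_j\ge y\delta^2/4$. If the run of $j$ is ruined, then $0<-\hat a_j<\delta/2-a_i$. This forces $a_i<\delta/2$ and $N_j\ge2x/\delta$, so $I_j\ge x\delta/2=x\max(\delta/2,a_i)$. $\square$
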